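\documentclass{article}
\usepackage[square,numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Exploiting Unknown Gradient Correlations in\\ Evolutionary Strategies With Probed Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary Strategies (ES) estimate an $N$-dimensional gradient from $P\ll N$ directional derivatives per step. Meier, Mujika, Gauy and Steger showed that the last descent direction improves this estimate when the gradient is constant or rotates at random. We study how much the past can help on an arbitrary sequence of $T$ gradients. We give two estimators that make $O(P)$ evaluations per step, store $O(P)$ vectors, and are not told how the gradients are correlated. For $T\le N$, they compete at every step with all linear predictions from the true past gradients, up to a ridge penalty proportional to $N/P$. The first is analysed on fixed sequences and tolerates evaluation noise. The second needs exact evaluations and $P\ge C\ln^2(NT)$, and allows the gradients to depend on its earlier estimates, as they do in training.

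On isotropic Gaussian gradient sequences, we prove lower bounds for every correlation matrix. For large $P$, $T=o(N)$ and a noise-to-signal ratio $1\ll\nu\le N/P$, the first estimator asymptotically attains the Bayes error. Without noise and for $T\le N$, if any estimator reaches squared error $\delta$ in most steps, then the second reaches $O(\delta)$ in most steps with $O(\ln(1/\delta))$ times the evaluations. Finally, for convex Lipschitz losses whose gradients span $k\le P/(C\ln 2T)$ dimensions, we obtain regret $O(\sqrt T+(N/P)\sqrt{k\ln 2T})$ in addition to the usual $O(\sqrt{NT/P})$. For $T\ge N/P$, the smaller of these two bounds is optimal up to the logarithm.
\end{abstract}

\section{Introduction}

Evolutionary Strategies (ES) \cite{nesterov,salimans} train a model from function values alone. Each step measures the slope of the objective along $P$ random directions and combines the slopes into a gradient estimate. With $N$ parameters, the squared cosine between this estimate and the gradient is about $P/N$. To do better with the same budget, one needs information from elsewhere, and earlier steps are the obvious source.

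Meier, Mujika, Gauy and Steger \cite{meier} proposed to evaluate past descent directions together with the random ones, and to project the gradient onto the span of all of them. For a constant gradient, their estimator is within a factor of about $\ln(1/\delta)$ of optimal sampling, where $\delta$ is the final squared sine. They also computed its gain when the gradient turns in a uniformly random direction at every step, an assumption that they point out is not exact. Real gradient sequences are less orderly. They contain minibatch noise, they oscillate, and they may stay near a subspace of small dimension \cite{gurari}. Moreover, each gradient depends on the errors of all earlier estimates. This leaves open how much the past is worth in general, and whether one cheap estimator can extract that value without a model of the sequence.

We show that the answer is governed by ridge regression. If $g_1,g_2,\dots$ are the true gradients, our estimators have a squared error at step $t$ that is controlled by
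\[
\min_{c}\ \Big\|g_t-\sum_{s<t}c_sg_s\Big\|^2+\frac NP\sum_{s<t}c_s^2\,\nu_s\ ,
\]
where $\nu_s$ is the effective noise level of step $s$. We prove three groups of results. Throughout, $T$ is the number of steps and finite differences are identified with directional derivatives.
\begin{itemize}
\item First, we introduce \emph{probed momentum}, in which the momentum weights are directional derivatives along fixed random directions. On any fixed sequence with $T=o(N)$, and for $1\ll P\ll N$, it attains the ridge bound with leading constant one, up to the noise in reading off the estimate. Under strong evaluation noise this is asymptotically the Bayes error, at every step of every isotropic Gaussian gradient sequence (Theorems~\ref{thm:momentum} and~\ref{thm:noisy}).
\item Second, for exact evaluations and $P\ge C\ln^2(NT)$, we iterate the construction so that $\nu_s$ becomes the estimator's own earlier squared error. For $T\le N$, the ridge bound then holds up to a constant even if the gradients depend arbitrarily on the earlier estimates (Theorem~\ref{thm:iterative}). The near-optimality that \cite{meier} proves for a constant gradient extends, in most steps, to isotropic Gaussian sequences with any correlation matrix (Theorem~\ref{thm:exact}).
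\item Third, we apply the iterative estimator to convex Lipschitz losses, now for any horizon $T$. The regret adapts to how well the realized gradients fit a subspace of dimension at most $P/(C\ln 2T)$. A lower bound matches it up to a logarithmic factor (Theorem~\ref{thm:regret}).
\end{itemize}

\section{Related Work}

Guided ES \cite{guided} and ASEBO \cite{asebo} bias the search towards a subspace built from surrogate or past gradients. ASEBO finds this subspace by principal component analysis. Cheng, Wu and Zhu \cite{cheng} proved that, on smooth convex functions, the estimator of \cite{meier} keeps the rate of a well-tuned ES over a wide range of learning rates. Their bounds for general surrogates, like those of \cite{hints}, depend on the quality of the surrogate. That quality is the quantity we bound.

Subtracting a prediction of the gradient before sampling is a known way to reduce variance \cite{sega,hints}. With two-point feedback, it gives regret bounds in terms of the distance between consecutive gradients \cite{yu} or the error of a given predictor \cite{wang}. Our bounds also apply when consecutive gradients are orthogonal and no predictor is given. Without structure in the gradients, the factor $\sqrt{N/P}$ in the regret cannot be removed \cite{duchi}.

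Learning a subspace from few measurements per vector is studied in subspace tracking \cite{grouse}, in bandit PCA \cite{banditpca}, and in adaptive matrix completion \cite{ks}, where some vectors are read in full. We are not aware of an earlier guarantee that competes with all linear predictions at every step, allows feedback, and uses only $O(P)$ measurements per step and $O(P)$ stored vectors.

Several of our tools are borrowed. Probes act as a randomized range finder \cite{hmt}, and the dyadic blocks follow \cite{bentley}. Keeping a sketch hidden until it is complete is a standard defence against adaptive inputs \cite{robust}. The rule that enlarges the surrogate subspace comes from online PCA \cite{onlinepca}. The passage from ridge regression to a determinant is the elliptical potential argument \cite{abbasi,rowsampling}.

\section{Gradient Estimation}

At step $t=1,\dots,T$, the unknown gradient is $g_t\in\R^N$. As in \cite{meier}, we identify an antithetic difference quotient with the directional derivative. An \emph{evaluation} in direction $v$ returns $\ls v,g_t\rs$ plus independent Gaussian noise of variance $\nu\ge0$. Directions may be chosen adaptively and must satisfy $\E\|v\|^2\le N$, which matters only if $\nu>0$. For a unit gradient, $\nu$ is thus the noise-to-signal ratio of one ES evaluation. An estimator is \emph{causal} if it evaluates $g_t$ only during step $t$ and outputs its estimate of $g_t$ in that step. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

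\subsection{The ES Gradient Estimator and Surrogate Subspaces}

ES draws $P$ fresh directions $v^1,\dots,v^P\sim\mathcal N(0,I)$, receives answers $z^1,\dots,z^P$, and forms $y_t=\frac1P\sum_i z^iv^i$. This estimate satisfies
\begin{equation}\label{eq:es}
\E y_t=g_t\ ,\qquad \E\|y_t-g_t\|^2=\frac{(N+1)\|g_t\|^2+N\nu}{P}\ .
\end{equation}
Given a surrogate subspace $U_t$ with orthogonal projection $\Pi_t$, we follow \cite{meier} and evaluate an orthonormal basis of $U_t$, scaled by $\sqrt N$. This yields an estimate $\zeta_t$ of $\Pi_tg_t$, with noise of variance $\nu/N$ in each basis direction. We call $r_t=g_t-\Pi_tg_t$ the \emph{residual}. If $\nu=0$, then $\|r_t\|/\|g_t\|$ is the sine of the angle between $\zeta_t$ and $g_t$. Projecting onto all evaluated directions can only decrease this angle \cite[Proposition 1]{meier}. The remaining task is to choose $U_t$.

\subsection{Gradient Estimation With Probed Momentum}\label{sec:momentum}

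The idea is as follows. A momentum vector is a weighted sum of past estimates $y_s$. Good weights depend on the Gram matrix $(\ls g_s,g_{s'}\rs)$, which is unknown. However, suppose that we evaluate the same direction $h\sim\mathcal N(0,I)$ at many steps. The answers $\ls h,g_s\rs$ form a Gaussian vector whose covariance is exactly this Gram matrix. A few such \emph{probes} therefore span its important eigenvectors. We use the answers of each probe as the weights of one momentum vector, and let the projection find the right combination.

Formally, let $M=2^L\ge2$, and divide time into at most $M$ \emph{rounds} of $\lceil T/M\rceil$ steps. For $0\le j<L$, a \emph{block of level $j$} consists of the rounds $i2^j+1,\dots,(i+1)2^j$ for some $i\ge0$. It has its own $m_j=\lceil\sqrt{2^jM}\,\rceil$ independent probes. Summing geometric series gives
\begin{equation}\label{eq:levels}
\sum_{j<L}m_j\le3M\ ,\qquad \sum_{j<L}\frac{2^j}{m_j}\le2.42\ .
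\end{equation}
The binary expansion of the number of finished rounds partitions them into blocks of distinct levels. We call these blocks \emph{active}. At step $t$, the estimator does the following.
\begin{enumerate}
\item It computes $y_t$ from $P$ fresh directions.
\item For each probe of each block containing $t$, it evaluates the probe and adds the answer times $y_t$ to the momentum vector of that probe.
\item It lets $U_t$ be the span of the momentum vectors of the active blocks, and outputs $\zeta_t$.
\end{enumerate}
This takes at most $P+6M$ evaluations per step. Only current and active blocks are kept, so $O(M)$ vectors are stored.

\begin{theorem}[Competing with linear predictions]\label{thm:momentum}
Let $g_1,\dots,g_T$ be fixed vectors with $\|g_s\|^2\le b$. For every $t$, every $c\in\R^{t-1}$ and every $\epsilon>0$,
\[
\E\|\zeta_t-g_t\|^2\le(1+\epsilon)\Big\|g_t-\sum_{s<t}c_sg_s\Big\|^2
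+(b+\nu)\Big(\frac{N+1}{P}+47\big(1+\tfrac1\epsilon\big)\Big\lceil\frac TM\Big\rceil\Big)\|c\|^2+\frac{3M\nu}{N}\ .
\]
\end{theorem}

The term with $\lceil T/M\rceil$ is negligible once $P\ll N$ and $M\gg PT/N$. So the memory only has to exceed the number of full gradients that the total budget could buy.

The theorem is also informative when all cosines are small. Take unit gradients and $\nu=0$, and let $S_t=\sum_{s<t}\ls g_s,g_t\rs^2$. Choose $c_s=\frac{P}{N+1}\ls g_s,g_t\rs$ and $\epsilon=\frac{P}{N+1}\sqrt{47\lceil T/M\rceil S_t}$. If $t=o(N/P)$ and $\lceil T/M\rceil=o(S_t)$, the expected squared cosine is at least $(1-o(1))S_tP/N$. This is $S_t$ times that of plain ES.

To ask whether one can do better, we fix the correlations over time and randomize the orientation. Let $K$ be any positive semidefinite $T\times T$ matrix with unit diagonal. In the \emph{isotropic Gaussian sequence with correlation matrix $K$}, the $N$ coordinates of $(g_1,\dots,g_T)$ are independent with law $\mathcal N(0,K/N)$. Thus $\E\ls g_s,g_t\rs=K_{st}$. The two cases treated in \cite{meier} correspond to $K_{st}=1$ and $K_{st}=\alpha^{|s-t|}$. Define
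\[
\mathcal E_t(\sigma)=\min_{c\in\R^{t-1}}\ \E\Big\|g_t-\sum_{s<t}c_sg_s\Big\|^2+\sigma\|c\|^2\ \in[0,1]\ .
\]

\begin{theorem}[Optimality under strong evaluation noise]\label{thm:noisy}
Consider the isotropic Gaussian sequence with correlation matrix $K$. Allow $Q$ evaluations per step, let $\nu>0$, and put $\sigma=\nu N/Q$.
\begin{enumerate}
\item[(a)] Every causal estimator, even one that knows $K$, has expected squared error at least $\frac{\sigma}{1+\sigma}\mathcal E_t(\sigma)$ at step $t$.
\item[(b)] Suppose that $Q\to\infty$, $T=o(N)$, $\nu\to\infty$ and $\nu\le N/Q$. Then $P$ and $M$ can be chosen from $N,T,Q$ alone, with $P+6M\le Q$, so that probed momentum has expected squared error $\mathcal E_t(\sigma)+o(1)$, uniformly in $K$ and $t$.
\end{enumerate}
\end{theorem}

In this regime, no adaptation of the search distribution, no additional memory and no knowledge of $K$ lowers the error by more than $o(1)$. All proofs are in the appendix.

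\subsection{Iterative Gradient Estimation When Gradients Depend on Past Estimates}

Theorem~\ref{thm:momentum} has two shortcomings. It does not allow the gradients to depend on the estimates. Also, when $\nu=0$, it keeps paying for the sampling noise of the whole gradient, even if most of that gradient is already known. We now remove both by applying probed momentum to the residuals. From here on, $\nu=0$, the number $P\le N$ is a power of two, $M=P$, and
\[
\tau=N/P\ .
\]
The estimator has a parameter $\mu\ge0$, the squared error below which it makes little effort to improve. For $T\le N$ one can take $\mu=0$. It starts with $U=\{0\}$. Each block has a matrix $H$ whose rows are its probes, and two matrices $A$ and $B$ that start at zero. Step $t$ is as follows.
\begin{enumerate}
\item Evaluate a basis of $U_t=U$ to get $\zeta_t=\Pi_tg_t$. Any further evaluation now reveals $\ls v,r_t\rs=\ls v,g_t\rs-\ls v,\zeta_t\rs$.
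\item From $P$ fresh directions, compute
\[
y_t=\frac1P\sum_i\ls v^i,r_t\rs v^i\ ,\qquad q_t=\frac1P\sum_i\ls v^i,r_t\rs^2\ ,\qquad w_t=(q_t+\mu)^{-1/2}\ ,
\]
with $w_t=0$ if $q_t=0$. Output $\zeta_t$ and the unbiased estimate $\tilde g_t=\zeta_t+y_t$.
\item For each block containing $t$, evaluate its probes to get $a=w_tHr_t$. Add $aa^\top$ to $A$ and $w_ty_ta^\top$ to $B$.
\item End the round if the sum of $w_s^2q_s$ over its steps has reached $\tau$. In that case, let $S$ be the sum of $BA^+B^\top$ over the active blocks, where $A^+$ is the pseudoinverse. Add to $U$ all eigenvectors of $(I-\Pi_t)S(I-\Pi_t)$ with eigenvalue above $2500\,\tau$, unless this would make $\dim U>P$.
\end{enumerate}
After $P$ rounds, which we call an \emph{epoch}, the estimator restarts. Since $w_s^2q_s\le1$, an epoch lasts at least $N$ steps. The estimator makes at most $5P$ evaluations per step and stores $O(PN)$ numbers.

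\begin{theorem}[Competing with linear predictions under feedback]\label{thm:iterative}
Let $P\ge C\ln^2(NT)$. Let each $g_t$ be an arbitrary function of the earlier outputs and of randomness independent of the estimator. With probability at least $1-(NT)^{-2}$, the following holds simultaneously for all $t\le T$ and all real coefficients $c_s$:
\begin{equation}\label{eq:oracle}
\|r_t\|\ \le\ \Big\|g_t-\sum_sc_sg_s\Big\|+120\,\Big(\tau\sum_sc_s^2\big(\|r_s\|^2+\mu\big)\Big)^{1/2}\ .
\end{equation}
Here $s$ ranges over the earlier steps of the epoch of $t$. For $t\le N$, these are all $s<t$.
\end{theorem}

The hypothesis covers any differentiable objective, any minibatch scheme and any optimizer that is fed the estimates. It only requires that the gradients are chosen without seeing the probes.

Each choice of $c$ gives a guarantee, and the estimator need not know which choice is good. Polynomial extrapolation quantifies the intuition of \cite{meier} that well-behaved higher-order terms make the past useful.

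\begin{corollary}[Smoothly drifting gradients]\label{cor:drift}
In Theorem~\ref{thm:iterative}, let $T\le N$, $\mu=0$ and $\|g_t\|\le1$. Suppose that all $\beta$-th differences of $(g_t)$ have norm at most $\rho$, for some integer $\beta\ge1$. Put $\ell=\lceil4^{\beta+1}120^2\tau\rceil$. On the event of the theorem, for every $t$,
\[
\|r_t\|\le2\rho\,\ell^\beta+2^{-\lfloor(t-1)/(\beta\ell)\rfloor}\ .
\]
Conversely, let $n=\lfloor N/(2Q)\rfloor$ satisfy $1\le n<T$ and $\rho n^\beta\le1$. Every causal estimator with $Q$ evaluations per step has expected squared error at least $\frac12(\rho n^\beta/\beta!)^2$ at step $T$ of some such sequence.
\end{corollary}

Thus, after a transient, one estimator attains the optimal order $\rho(N/P)^\beta$ for every fixed $\beta$. The case $\beta=1$, $\rho=0$ recovers the rate of \cite{meier} for linear functions up to a constant, within the first $N$ steps.

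The next bound needs no regularity in time. For a set $J$ of steps, let $\Gamma_J=(\ls g_s,g_t\rs)_{s,t\in J}$.

\begin{corollary}[Total error]\label{cor:logdet}
On the event of Theorem~\ref{thm:iterative}, for every subset $J$ of an epoch and every $\eta>0$ with $\eta\ge\mu$,
\[
\sum_{t\in J}\min\{\|r_t\|^2,\eta\}\le C\tau\eta\,\ln\det\Big(I+\frac{\Gamma_J}{\tau\eta}\Big)\ .
\]
\end{corollary}

We use this to compare our estimator with all others. Call an estimator \emph{$(\delta,\gamma)$-accurate} if the expected fraction of steps with squared error above $\delta$ is at most $\gamma$. An \emph{offline} estimator knows $K$, may evaluate $g_1,\dots,g_T$ in any order, and outputs all its estimates at the end. Every causal estimator is a special case.

\begin{theorem}[Near-optimality for exact evaluations]\label{thm:exact}
Consider isotropic Gaussian sequences with $T\le N$.
\begin{enumerate}
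\item[(a)] Let $K$ be arbitrary, $\delta,\gamma\in(0,1)$ and $Q\ge1$. Suppose that some offline estimator with $QT$ evaluations in total is $(\delta,\gamma)$-accurate. Then the output $\zeta_t$ of the iterative estimator with $\mu=0$ is $(C\delta/\gamma,4\gamma)$-accurate whenever
\[
P\ge C\max\big\{Q\ln(2/\delta)/\gamma,\ \ln^2N\big\}\ .
\]
\item[(b)] Against offline estimators, the logarithm is necessary. For every $D\ge1$ there is $c_D>0$ such that, for arbitrarily small $\delta$ and all large $N$, there are $T$, $K$ and $Q$ with the following property. An offline estimator with $QT$ evaluations is $(\delta,1/N)$-accurate, but no causal estimator with $c_DQ\ln(1/\delta)$ evaluations per step is $(D\delta,1/4)$-accurate.
\end{enumerate}
\end{theorem}

The reason for (a) is that any accurate estimator forces most of the sequence to lie near a subspace of dimension $2QT/N$. Corollary~\ref{cor:logdet} then applies.

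\section{Consequences for Optimization}

We now feed the unbiased estimate $\tilde g_t$, with $\mu=1$, to a first-order method. Let $f_1,\dots,f_T$ be differentiable convex losses whose gradients have norm at most $1$ on the unit ball. They may be random, as minibatch losses are, but must be independent of the estimator. Start at $\theta_1=0$, put $g_t=\nabla f_t(\theta_t)$, and let $\theta_{t+1}$ be the projection onto the ball of
\begin{equation}\label{eq:update}
\theta_t-\sqrt2\,\Big(\sum_{s\le t}\|\tilde g_s\|^2\Big)^{-1/2}\tilde g_t\ ,
\end{equation}
with no move while the sum is zero. The regret is $\max_{\|\theta\|\le1}\E\sum_t(f_t(\theta_t)-f_t(\theta))$.

Write $\tail_k(\Gamma)$ for the sum of all but the $k$ largest eigenvalues of $\Gamma$. For the Gram matrix $\Gamma$ of $g_1,\dots,g_T$, this is the total squared distance of the realized gradients from the best $k$-dimensional subspace in hindsight.

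\begin{theorem}[Regret]\label{thm:regret}
Let $T$ be arbitrary and $C\ln^2(NT)\le P\le N$.
\begin{enumerate}
\item[(a)] For every integer $1\le k\le P/(C\ln2T)$, the regret is at most
\[
C\min\Big\{\sqrt{\tau T},\ \sqrt{T+\tau\,\E\tail_k(\Gamma)+\tau^2k\ln2T}\Big\}\ .
\]
\item[(b)] Let $T\ge\tau$, $k\ge1$ and $\Lambda\ge0$. Consider any algorithm that chooses $\theta_t$ in the unit ball and then makes $5P$ evaluations of $f_t$. There are linear losses with $\|g_t\|\le1$ and $\tail_k(\Gamma)\le\Lambda$ on which its regret is at least
\[
c_0\min\Big\{\sqrt{\tau T},\ \sqrt{T+\tau\Lambda+\tau^2k}\Big\}\ .
\]
\end{enumerate}
\end{theorem}

The first term in the minimum is the usual bound for ES \cite{duchi}, and $\sqrt T$ is the bound with exact gradients. So the factor $N/P$ multiplies only the part of the gradients outside the best subspace, and finding that subspace has an additive cost. For independent, identically distributed losses, dividing by $T$ bounds the excess risk of the averaged iterate.

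\section{Conclusion}

We showed that, over at most $N$ steps, the value of the past for gradient estimation is described by a ridge regression on the past gradients, and that $O(P)$ momentum vectors with probed weights realize it. On isotropic Gaussian sequences with any correlation matrix, this is asymptotically optimal under strong noise when $T=o(N)$. Without noise it is optimal in most steps, up to a constant in the error and a logarithm in the budget.

Several limits remain. We work with directional derivatives rather than finite perturbations. The guarantee under feedback assumes exact evaluations, and its constants are far too large for practice. We do not determine the exact Bayes error at moderate noise, nor the best estimator for each $K$ when $T\gg N$. We have run no experiments. The estimator of Section~\ref{sec:momentum}, which has no thresholds and a sharp leading constant, is the natural one to test.

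\appendix
\section{Proof of Theorems}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use the ridge identity
\begin{equation}\label{eq:ridge}
\min_c\ \|x-Xc\|^2+\sigma\|c\|^2=x^\top(I+XX^\top/\sigma)^{-1}x\ .
\end{equation}
We also use the following consequence of the concavity of the logarithm, in which the first term is zero for $k=0$:
\begin{equation}\label{eq:headtail}
\ln\det(I+\Gamma/\sigma)\le k\ln\Big(1+\frac{\tr\Gamma}{k\sigma}\Big)+\frac{\tail_k(\Gamma)}{\sigma}\ .
\end{equation}
The results we cite are stated in Appendix~\ref{sec:facts}.

\subsection{What a Few Probes Miss}

The following form of the range finder bound is standard.

\begin{proposition}\label{prop:probe}
Let $X$ be a fixed matrix, and let $H$ have $m$ rows and independent standard Gaussian entries. Let $W$ be the projection onto the row space of $HX$. With probability at least $1-e^{-m/8}$,
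\[
\|X(I-W)\|^2\le16\|X\|_F^2/m\ .
\]
Moreover, $\E\|X(I-W)\|^2\le19\|X\|_F^2/m$.
\end{proposition}

\begin{proof}
Assume $X\ne0$ and put $\rho=4\|X\|_F/\sqrt m$. Let $\mathcal S$ be the set of unit vectors of the form $Xu/\rho$ with $\|u\|\le1$. If the bound fails, then $\mathcal S$ contains a vector in the kernel of $H$. For a standard Gaussian vector $z$,
\[
\E\max_{x\in\mathcal S}\ls z,x\rs\le\E\|X^\top z\|/\rho\le\sqrt m/4\ .
\]
By Fact~\ref{fact:gordon}, failure has probability at most $\exp(-(\sqrt{2/\pi}-\frac14)^2m/2)\le e^{-m/8}$. The second claim follows from $\|X(I-W)\|\le\|X\|_F$ and $e^{-m/8}\le3/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:momentum}}

We exhibit one good vector in $U_t$. Let $G$ and $Y$ have columns $g_s$ and $y_s$ for $s<t$. A subscript $J$ restricts to the columns of an active block $J$.

The matrix of probe answers of $J$ is $HG_J+\sqrt\nu\,\Xi$, with $H$ and $\Xi$ independent and standard Gaussian. This equals $[H\ \Xi]X_J$, where $X_J$ is $G_J$ stacked on top of $\sqrt\nu I$. Let $W_J$ project onto the row space of the answer matrix. The momentum vectors of $J$ span the range of $Y_JW_J$. Let $W$ be block diagonal, equal to $W_J$ on each active block and zero on the current round. Then $YWc\in U_t$.

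A block of level $j$ has $\|X_J\|_F^2\le2^j\lceil T/M\rceil(b+\nu)$. The squared norm of a concatenation of matrices is at most the sum of their squared norms. So Proposition~\ref{prop:probe} and \eqref{eq:levels} give
\begin{equation}\label{eq:missed}
\E\|G(I-W)\|^2\le(19\cdot2.42+1)\lceil T/M\rceil(b+\nu)\le47\lceil T/M\rceil(b+\nu)\ ,
\end{equation}
where the $1$ accounts for the current round.

The vectors $y_s-g_s$ are centered, independent, and independent of $W$. By \eqref{eq:es} and $\|Wc\|\le\|c\|$,
\begin{align*}
\E\big[\|r_t\|^2\mid W\big]&\le\E\big[\|g_t-YWc\|^2\mid W\big]\\
&\le\big(\|g_t-Gc\|+\|G(I-W)\|\,\|c\|\big)^2+(b+\nu)\frac{N+1}{P}\|c\|^2\ .
\end{align*}
Apply $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^2$ and then \eqref{eq:missed}. Finally, $\dim U_t\le3M$, so the noise in $\zeta_t$ adds at most $3M\nu/N$. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}\label{sec:proof-noisy}

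Choose unit vectors $x_1,\dots,x_T$ with Gram matrix $K$. Write $g_t=\Omega x_t$, where $\Omega$ has $N$ rows and independent $\mathcal N(0,1/N)$ entries. An evaluation of $g_s$ in direction $v$ measures the linear functional $v\otimes x_s$ of $\Omega$.

(a) Each direction is a function of the earlier answers and of independent randomness, so choosing it adaptively does not change the likelihood. After step $t$, the posterior of $\Omega$ is therefore Gaussian with precision matrix
\[
F=NI+\frac1\nu\sum(v\otimes x_s)(v\otimes x_s)^\top\ ,
\]
where the sum runs over all evaluations so far. The conditional squared error of any estimate is at least $\sum_{i=1}^N(e_i\otimes x_t)^\top F^{-1}(e_i\otimes x_t)$.

Fix a vector $u$ and use $x^\top F^{-1}x\ge2\ls x,z\rs-z^\top Fz$ with $z=e_i\otimes u/N$. Summing over $i$ bounds the conditional error from below by
\[
2\ls x_t,u\rs-\|u\|^2-\frac{1}{\nu N^2}\sum\|v\|^2\ls x_s,u\rs^2\ .
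\]
Its expectation is at least $2\ls x_t,u\rs-\|u\|^2-\sigma^{-1}\sum_{s\le t}\ls x_s,u\rs^2$. We maximize over $u$ and use the Sherman--Morrison formula and \eqref{eq:ridge} to obtain
\[
x_t^\top\Big(I+\frac1\sigma\sum_{s\le t}x_sx_s^\top\Big)^{-1}x_t=\frac{\mathcal E_t(\sigma)}{1+\mathcal E_t(\sigma)/\sigma}\ge\frac{\sigma}{1+\sigma}\mathcal E_t(\sigma)\ .
\]

(b) Let $M$ be a power of two within a factor $2$ of $\max\{Q\sqrt{T/N},\sqrt Q\}$, and let $P=Q-6M$. Then $P=(1-o(1))Q$ and $\lceil T/M\rceil=o(N/Q)$. Also $3M\nu/N\le3M/Q=o(1)$.

Apply Theorem~\ref{thm:momentum} conditionally on $\Omega$, with $b=\max_s\|g_s\|^2$ and with the minimizer $c$ of $\mathcal E_t(\sigma)$. Fact~\ref{fact:chi} and $T\le N$ give $\E b=1+o(1)$. If $\epsilon\to0$ slowly enough, the expected coefficient of $\|c\|^2$ is $(1+o(1))\sigma$. So the error is at most $(1+o(1))\mathcal E_t(\sigma)+o(1)$, uniformly in $K$ and $t$. Part (a) gives the reverse inequality, because $\sigma\to\infty$. \qed

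\subsection{Proof of Theorem~\ref{thm:iterative}}\label{sec:proof-iterative}

We define three events of high probability, and then argue deterministically. Put $\chi_t=q_t/\|r_t\|^2$ and $\pi_t=\|r_t\|^2/(\|r_t\|^2+\mu)$. If $r_t=0$, put $\chi_t=1$ and $\pi_t=0$. Given the past and $r_t\ne0$, the variable $P\chi_t$ is chi-squared with $P$ degrees of freedom, and
\begin{equation}\label{eq:split}
y_t-r_t=(\chi_t-1)r_t+\sqrt{q_t/P}\ z_t\ ,
\end{equation}
where $z_t$ is standard Gaussian in $r_t^\perp$ and independent of $\chi_t$. Within an epoch, let $R$ and $Y$ have columns $w_sr_s$ and $w_sy_s$.

\paragraph{The weights are accurate.}
The first event is that $|\chi_t-1|\le\frac12$ for all $t$. By Fact~\ref{fact:chi}, it fails with probability at most $2Te^{-P/32}$. Whenever $|\chi_t-1|\le\frac12$,
\begin{equation}\label{eq:weights}
w_t^2\|r_t\|^2\le2\pi_t\ ,\qquad \tfrac12\pi_t\le w_t^2q_t\le\tfrac32\pi_t\ ,\qquad w_t^2\|r_t\|^2\le2w_t^2q_t\ .
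\end{equation}
The sum of $w_t^2q_t$ over a round is at most $\tau+1\le2\tau$. So on the first event, each round contributes at most $4\tau$ to $\|R\|_F^2$. Over an epoch, $\|R\|_F^2\le4N$ and $\sum\pi_t\le4N$.

\paragraph{The sampling noise has small norm.}
The second event is that $\|Y-R\|\le46\sqrt\tau$ in every epoch. Let $n_t=w_t(y_t-r_t)$ and $\xi_t=P(\chi_t-1)^2$ if $|\chi_t-1|\le\frac12$, and set both to zero otherwise. For a fixed unit vector $u$, Equations \eqref{eq:split} and \eqref{eq:weights} give
\[
P\ls u,n_t\rs^2\le\pi_t\big(4\xi_t+3\ls u,z_t\rs^2\big)\ .
\]
Condition on the past and on $g_t$, which determines $\pi_t$. Fact~\ref{fact:chi} gives $\Pr(\xi_t>x)\le2e^{-x/8}$, and hence $\E e^{\xi_t/16}\le3$. Also $\E e^{3\ls u,z_t\rs^2/64}\le1.06$. The product of these bounds is less than $e^{1.2}$. Since $\pi_t\le1$, Jensen's inequality gives
\[
\E\exp\big(P\ls u,n_t\rs^2/64\big)\le e^{1.2\pi_t}\ .
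\]
Whether step $t$ belongs to a given epoch is determined by the past. So $\exp\sum(P\ls u,n_t\rs^2/64-1.2\pi_t)$, summed over the steps of that epoch, is a supermartingale. By Markov's inequality,
\[
\Pr\Big(\sum\ls u,n_t\rs^2>512\tau\ \text{ and }\ \sum\pi_t\le4N\Big)\le e^{-8N+4.8N}\ .
\]
The unit sphere has a $\frac12$-net of at most $5^N$ points. The norm of a matrix is at most twice its maximum over this net, and $2\sqrt{512}<46$. There are at most $T$ epochs. Hence the probability that the first event holds and the second fails is at most $Te^{-N}$.

\paragraph{The probes miss little.}
For a finished block $J$ of level $j$, let $W_J$ project onto the row space of $HR_J$. The third event is that
\[
\|R_J(I-W_J)\|^2\le16\|R_J\|_F^2/m_j
\]
for every such block. Until $J$ ends, its probes affect only its own matrices $A$ and $B$, and these are not used before it ends. Therefore the length of $J$ and the matrix $R_J$ are independent of $H$, and Proposition~\ref{prop:probe} applies. A union bound over starting steps and levels shows that the third event fails with probability at most $Te^{-\sqrt P/8}\log_2P$.

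For $C\ln^2(NT)\le P\le N$, all three events hold with probability at least $1-(NT)^{-2}$. Assume from now on that they hold. At any time, restrict $R$ and $Y$ to the steps of the epoch made so far. Let $W$ be block diagonal, equal to $W_J$ on the active blocks and zero on the current round. Block $J$ has $A=(HR_J)(HR_J)^\top$ and $B=Y_J(HR_J)^\top$. Thus $BA^+B^\top=Y_JW_JY_J^\top$ and $S=YWY^\top$.

\paragraph{The subspace stays small.}
A unit eigenvector $u$ selected in Step 4 is orthogonal to $U$ and satisfies $\|WY^\top u\|>50\sqrt\tau$. By the second event, $\|R^\top u\|>4\sqrt\tau$, and this remains true when columns are appended to $R$. The vectors selected in one epoch are orthonormal, and $\|R\|_F^2\le4N$. So there are at most $4N/(16\tau)=P/4$ of them. In particular, the exception in Step 4 never applies.

\paragraph{The subspace captures the past.}
It follows that $\|(I-\Pi_t)YW\|\le50\sqrt\tau$ at the start of each step $t$. By the second event, $\|(I-\Pi_t)RW\|\le96\sqrt\tau$. With the third event and \eqref{eq:levels},
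\begin{equation}\label{eq:captured}
\|(I-\Pi_t)R\|^2\le96^2\tau+\|R(I-W)\|^2\le96^2\tau+\sum_{j<L}\frac{64\cdot2^j\tau}{m_j}+4\tau\le9375\,\tau\ .
\end{equation}
For $s<t$ in the same epoch, $U_s\subseteq U_t$, and so $(I-\Pi_t)g_s=(I-\Pi_t)r_s$. Hence
\[
r_t=(I-\Pi_t)\Big(g_t-\sum_sc_sg_s\Big)+(I-\Pi_t)\sum_{s:\,r_s\ne0}\frac{c_s}{w_s}\,w_sr_s\ .
\]
Now \eqref{eq:oracle} follows from \eqref{eq:captured}, from $w_s^{-2}\le\frac32(\|r_s\|^2+\mu)$, and from $\frac32\cdot9375<120^2$. \qed

\subsection{Proofs of Corollaries~\ref{cor:drift} and~\ref{cor:logdet}}

For Corollary~\ref{cor:drift}, let $t>\beta\ell$ and $1\le h\le\ell$. The extrapolation $\sum_{i=1}^\beta(-1)^{i+1}\binom\beta i g_{t-ih}$ differs from $g_t$ by a $\beta$-th difference with spacing $h$. This difference has norm at most $\rho h^\beta$. Averaging over $h$ gives coefficients with $\|c\|\le2^\beta/\sqrt\ell$. By \eqref{eq:oracle} and the choice of $\ell$,
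\[
\|r_t\|\le\rho\ell^\beta+\tfrac12\max_{t-\beta\ell\le s<t}\|r_s\|\ .
\]
The upper bound follows by induction from $\|r_s\|\le1$.

For the lower bound, let $u$ be a uniform unit vector. Put $g_s=0$ for $s\le T-n$, and $g_{T-n+j}=\rho\binom{j+\beta-1}{\beta}u$ for $1\le j\le n$. This sequence satisfies the assumptions, and $\|g_T\|\ge\rho n^\beta/\beta!$. At most $N/2$ evaluations involve $u$. By rotational symmetry, the posterior mean of $u$ is its projection onto the evaluated directions, and this projection has expected squared norm at most $\frac12$. \qed

For Corollary~\ref{cor:logdet}, put
\[
u_s=\frac{g_s}{\sqrt{\tau(\|r_s\|^2+\eta)}}\ ,\qquad D_t=I+\sum_{s\in J,\,s<t}u_su_s^\top\ .
\]
By \eqref{eq:oracle}, Cauchy--Schwarz and \eqref{eq:ridge}, we have $\|r_t\|^2\le(1+120^2)\,g_t^\top D_t^{-1}g_t$ for $t\in J$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,
\[
\ln\frac{\det D_{t+1}}{\det D_t}=\ln\big(1+u_t^\top D_t^{-1}u_t\big)\ge\frac{\|r_t\|^2}{2(1+120^2)\tau(\|r_t\|^2+\eta)}\ge\frac{\min\{\|r_t\|^2,\eta\}}{C\tau\eta}\ .
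\]
Sum over $t\in J$ and use $\det D_{T+1}\le\det(I+\Gamma_J/(\tau\eta))$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $g_t=\Omega x_t$ as in Section~\ref{sec:proof-noisy}. Given the answers and the randomness of an estimator, $\Omega$ is Gaussian with covariance $(I-\Psi)/N$, where $\Psi$ projects onto the span of the measured functionals $v\otimes x_s$. The posterior covariance of $g_t$ has trace
\[
V_t=\frac1N\tr\big[(I-\Psi)(I\otimes x_tx_t^\top)\big]\ .
\]
A Gaussian vector $X$ with any mean and with covariance of trace $V$ satisfies $\E e^{-\lambda\|X\|^2}\le(1+2\lambda V)^{-1/2}$. Taking $\lambda=1/(2\delta)$ gives $\Pr(\|X\|^2\le\delta)\le\sqrt{e\delta/V}$. Thus
\begin{equation}\label{eq:smallball}
V_t\ge11\delta\quad\Longrightarrow\quad\text{the squared error exceeds $\delta$ with conditional probability above }\tfrac12\ .
\end{equation}

(a) By \eqref{eq:smallball}, the offline estimator has an outcome in which at most $2\gamma T$ steps have $V_t\ge11\delta$. Fix this outcome, and let $J$ be the set of the other steps. From now on, $J$ is a deterministic set. Let $K_J$ be the corresponding submatrix of $K$.

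The matrix $I\otimes\sum_{t\in J}x_tx_t^\top$ has the nonzero eigenvalues of $K_J$, each repeated $N$ times. Since $\Psi$ has rank at most $QT$, the quantity $N\sum_{t\in J}V_t$ is at least the sum of all but the $\lfloor QT\rfloor$ largest of them. Put $k=\lfloor2QT/N\rfloor$. If $k\ge1$, then $kN\ge QT$. If $k=0$, then $QT<N/2$. In both cases,
\[
\tail_k(K_J)\le2\sum_{t\in J}V_t\le22\,\delta T\ .
\]

Now run the iterative estimator and apply Corollary~\ref{cor:logdet} to $J$. We have $\E\Gamma_J=K_J$, and $\ln\det$ is concave. Use \eqref{eq:headtail}, the bound $k\tau\le2QT/P$, and the fact that $x\ln(1+1/x)$ is increasing. This gives
\[
\frac1T\,\E\big|\{t\in J:\|r_t\|^2>\eta\}\big|\le C\Big(\frac{22\delta}{\eta}+\frac{2Q}{P}\ln\Big(1+\frac{P}{2Q\eta}\Big)\Big)+(NT)^{-2}\ .
\]
Take $\eta=C'\delta/\gamma$, with $C'\ge1$ so large that the first term contributes at most $\gamma/2$. The second term decreases in $P/Q$. At $P/Q=C''\ln(2/\delta)/\gamma$, it contributes at most
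\[
\frac{2C\gamma\ln(1+C''/\delta^2)}{C''\ln(2/\delta)}\ ,
\]
which is below $\gamma/2$ for large $C''$. The last term is below $\gamma$, because $N\ge P\ge1/\gamma$. Adding the at most $2\gamma T$ steps outside $J$ proves (a).

(b) Let $b=\sqrt{528D}$ and $m\ge1$. Put $T=m+1$, $\delta=4b^{-2m}$ and $Q=2N/T$, and number the steps $0,\dots,m$. For orthonormal vectors $e,e',e_1,\dots,e_m$, define
\[
x_0'=e\ ,\qquad x_i'=e+b^{i-m}e'+b^{-m}e_i\quad(1\le i\le m)\ ,
\]
and let $x_i=x_i'/\|x_i'\|$. Note that $1\le\|x_i'\|^2\le3$.

The offline estimator reads $\Omega x_0'$ and $\Omega x_m'$ with $2N=QT$ evaluations. For $1\le i<m$, it predicts $\Omega x_i'$ by $(1-b^{i-m})\Omega x_0'+b^{i-m}\Omega x_m'$. The error is $\Omega$ applied to a vector of squared norm at most $2b^{-2m}=\delta/2$. By Fact~\ref{fact:chi}, this estimator is $(\delta,1/N)$-accurate for large $N$.

For $i\ge1$, the vector $u=e'-\sum_{1\le j<i}b^je_j$ is orthogonal to $x_0,\dots,x_{i-1}$. It satisfies $\ls u,x_i'\rs=b^{i-m}$ and $\|u\|^2\le2b^{2i-2}$. So $x_i$ has squared distance at least $b^{2-2m}/6$ from the span of its predecessors. Give a causal estimator all earlier gradients for free. If it makes at most $N/2$ evaluations at step $i$, then
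\[
V_i\ge b^{2-2m}/12=11D\delta\ .
\]
By \eqref{eq:smallball}, it is not $(D\delta,1/4)$-accurate. Finally, $N/2=Q(m+1)/4\ge c_DQ\ln(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

(a) Given the past and $g_t$, Equation \eqref{eq:es} applied to $r_t$ shows that $\E\tilde g_t=g_t$ and $\E\|\tilde g_t\|^2\le1+2\tau\|r_t\|^2$. By convexity, Fact~\ref{fact:ogd} and Jensen's inequality, the regret is at most
\begin{equation}\label{eq:regret}
2\sqrt2\,\Big(T+2\tau\,\E\sum_t\|r_t\|^2\Big)^{1/2}\ .
\end{equation}
Since $\|r_t\|\le1$, this is at most $C\sqrt{\tau T}$.

For the second bound, assume the three events of Section~\ref{sec:proof-iterative}. Corollary~\ref{cor:logdet} with $\eta=1$ and \eqref{eq:headtail} give, for each epoch $J$ and an absolute constant $C_1$,
\[
\sum_{t\in J}\|r_t\|^2\le C_1\big(\tail_k(\Gamma_J)+k\tau\ln2T\big)\ .
\]
In a finished epoch, $N\le\sum w_t^2q_t\le\frac32\sum\|r_t\|^2$. The restriction on $k$ ensures that $C_1k\tau\ln2T\le N/3$. Hence a finished epoch has $\sum_{t\in J}\|r_t\|^2\le2C_1\tail_k(\Gamma_J)$.

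Using the best overall subspace in each epoch shows that $\sum_J\tail_k(\Gamma_J)\le\tail_k(\Gamma)$. At most one epoch is unfinished, so
\[
\sum_t\|r_t\|^2\le2C_1\tail_k(\Gamma)+C_1k\tau\ln2T\ .
\]
The failure event adds at most $T(NT)^{-2}\le1$ to the expectation. Insert this into \eqref{eq:regret}.

(b) It suffices to give a random sequence of losses $f_t(\theta)=\ls g_t,\theta\rs$ that always satisfies the constraints and for which $\E\sum_t\ls g_t,\theta_t\rs+\E\|\sum_tg_t\|$ is large. Independent signs $g_t=\pm e_1$ give $c_0\sqrt T$. This settles the case $\tau<80$.

For $\tau\ge80$, put
\[
T_0=\min\big\{T,\ \max\{\lfloor k\tau/80\rfloor,\lfloor\Lambda\rfloor\}\big\}\ ,\qquad n=\lceil80T_0/\tau\rceil\ .
\]
Draw independent uniform unit vectors $u_1,\dots,u_n$, and let $\bar u$ be their average. For $t\le T_0$, let $g_t$ be one of them, chosen uniformly and independently. For $t>T_0$, let $g_t=0$. Either $n\le k$ or $T_0\le\Lambda$, so $\tail_k(\Gamma)\le\Lambda$. We have $\E\|\bar u\|^2=1/n$ and $\E\|\bar u\|^4\le3/n^2$. The inequalities of Jensen and H\"older therefore give
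\[
\E\Big\|\sum_tg_t\Big\|\ge T_0\,\E\|\bar u\|\ge\frac{T_0}{\sqrt{3n}}\ .
\]

Tell the algorithm which vector was chosen, after it has fixed $\theta_t$. We may assume that it then evaluates $5P$ orthonormal directions orthogonal to all those used for that vector before, or as many as remain. By rotational symmetry, the successive answers for each $u_i$ are distributed as the coordinates of a uniform unit vector. The posterior mean of $u_i$ is its projection onto the evaluated directions. So the posterior mean of $n\bar u$ is a martingale whose increments have second moment $1/N$, and there are at most $5PT_0$ of them. Consequently, for $t\le T_0$,
\[
\E\ls g_t,\theta_t\rs\ge-\frac{\sqrt{5T_0/\tau}}{n}\ge-\frac{1}{4\sqrt n}\ .
\]
The regret is thus at least $0.3\,T_0/\sqrt n$. Since $T_0\ge\tau/160$, we have $n\le240T_0/\tau$, and the regret is at least $c_0\sqrt{\tau T_0}$. The larger of this bound and $c_0\sqrt T$ gives the claim. \qed

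\section{Auxiliary Theorems}\label{sec:facts}

The proofs use the following three known results.

\begin{fact}[Escape through a mesh, \cite{gordon} with Gaussian concentration]\label{fact:gordon}
Let $\mathcal S$ be a closed subset of the unit sphere in $\R^d$, and let $\omega=\E\max_{x\in\mathcal S}\ls z,x\rs$ for $z\sim\mathcal N(0,I)$. Let $H$ be an $m\times d$ standard Gaussian matrix. If $\omega\le\sqrt{2m/\pi}$, then the kernel of $H$ meets $\mathcal S$ with probability at most $\exp(-(\sqrt{2m/\pi}-\omega)^2/2)$.
\end{fact}

\begin{fact}[Chi-squared tails, {\cite[Chapter 2]{wainwright}}]\label{fact:chi}
If $n\chi$ is chi-squared with $n$ degrees of freedom, then $\Pr(|\chi-1|\ge x)\le2\exp(-n\min\{x,x^2\}/8)$ for all $x>0$.
\end{fact}

\begin{fact}[Online gradient descent with adaptive step sizes, {\cite[Chapter 4]{orabona}}]\label{fact:ogd}
For any vectors $\tilde g_1,\dots,\tilde g_T$ and any $\theta$ in the unit ball, the projected iterates of \eqref{eq:update} satisfy
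\[
\sum_t\ls\tilde g_t,\theta_t-\theta\rs\le2\sqrt2\,\Big(\sum_t\|\tilde g_t\|^2\Big)^{1/2}\ .
\]
\end{fact}

\end{document}
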